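# The Neural Covariance Decides Commutativity of Width and Depth in Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayou (2023) gave two sufficient conditions on the scaling factors of a ReLU residual network under which the width and depth limits of the neural covariance commute at initialization. What this implies for other neural functions, or for training, was left open. We show that for an arbitrary array of scaling factors, three properties are equivalent: the limits commute for the last-layer covariance at initialization; they commute during feature-learning training with SGD, Adam and other entrywise optimizers; and the sets of partial sums of the squared factors converge in Hausdorff distance. The equivalence rests on a rigidity theorem: the ReLU kernel determines the limiting set, and hence the whole training limit. The training results hold in probability for any fixed number of steps, with fresh inputs or with arbitrarily small noise on the input layer.

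## 1. Introduction

A network can be enlarged in width $n$ or in depth $L$. The two limits *commute* for a quantity if it has a single limit as $\min(n,L)\to\infty$. Calculations made with the width taken first then apply to large networks of every shape.

Hayou [2] formalized this notion for ResNets with general branch factors $\alpha_{l,L}$, and proved it for the covariance at initialization for two families of factors. That paper conjectures commutativity during training, and cautions that its results carry no implication for other neural functions. The caution is natural. The kernel is a function of one angle, whereas training moves the features of every layer.

We prove that the implication holds nonetheless. A scaling matters only through the set
$$K_L=\{0,\ \alpha_{1,L}^2,\ \alpha_{1,L}^2+\alpha_{2,L}^2,\ \dots\}.$$
Training depends continuously on this set, however width and depth compare. Conversely, the last-layer kernel determines its limit, even when that limit mixes infinitely many macroscopic layers with a continuum of infinitesimal ones.

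| Paper | Block scaling | Neural functions | Condition |
|---|---|---|---|
| [1] | $L^{-1/2}$ | covariance and distribution at initialization | sufficient |
| [2] | series or normalized | covariance at initialization | sufficient |
| [3] | $L^{-1/2}$ | trained outputs of linear networks | sufficient |
| This work | arbitrary | outputs, kernels and distributions of trained ReLU networks | necessary and sufficient |

The proofs are in the appendices.

## 2. Related Work

- *Infinite-width limit.* Tensor Programs give the feature-learning limit at fixed depth, including for adaptive optimizers [5, 6]. See also [11].
- *Infinite-depth limit.* Square-summable scalings come from [10]. Training with the factor $L^{-1/2}$, width taken first, is studied in [7, 8, 9].
- *Commutativity.* Zhang and Hayou [3] treat training of linear networks with factor $L^{-1/2}$. Chaintron, Chizat and Maass [4] treat smooth two-layer blocks with factor $L^{-1}$. Both obtain rates, which we do not.
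- *Techniques.* Singularities of ReLU kernels were used to compute spectra in [12], and Fefferman [13] recovered tanh networks from complex singularities. Our limit equation is a dynamic equation on a time scale [14]. We also adapt the Brownian coupling of [1], Davie's dyadic treatment of anticipating drifts [15], and rough path expansions [16]. Activation patterns of random MLPs are controlled uniformly over inputs in [17].

## 3. Setup and Definitions: Training Runs and Depth Profiles

**Notation.** On $\mathbb R^n$ we write $\operatorname{avg}_i=n^{-1}\sum_i$, $\langle x,y\rangle=\operatorname{avg}_ix_iy_i$ and $\|x\|^2=\langle x,x\rangle$. Matrices carry the operator norm.

Let $\phi$ be ReLU and $d\ge2$. For $a\in\mathbb R^d\setminus\{0\}$, set
$$Y_0(a)=W_{in}a,\qquad Y_l=Y_{l-1}+\alpha_{l,L}W_l\phi(Y_{l-1}),\qquad F(a)=\langle v,Y_L(a)\rangle .$$
The entries of $W_{in},W_l,v$ are independent centered Gaussians with variances $1/d,\ 1/n,\ 1$. The neural covariance is $q_{L,n}(a,b)=\langle Y_L(a),Y_L(b)\rangle$. The backward vectors are
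$$G_L=v,\qquad G_{l-1}=G_l+\alpha_{l,L}\mathbf 1\{Y_{l-1}>0\}\odot W_l^\top G_l.$$

**Definition 1 (Commutativity).** A neural function *commutes* if it converges in probability to a finite limit as $\min(n,L)\to\infty$.

The definition in [2] uses $L_2$ convergence, which fails after one gradient step already for linear networks [3].

**Definition 2 (Training run).** A *run* has finitely many steps. Step $k$ has a finite batch of inputs and a $C^1$ loss of their outputs, with partial derivatives $\chi_a$. Its normalized gradients are
$$g_l^k=\sum_a\chi_aG_l(a)\phi(Y_{l-1}(a))^\top,\qquad g_{in}^k=\sum_a\chi_aG_0(a)a^\top,\qquad g_{out}^k=\sum_a\chi_aY_L(a).$$
The updates are
$$W_l\leftarrow W_l-\frac{\alpha_{l,L}}nQ_k(g_l^{0},\dots,g_l^k),\qquad v\leftarrow v-Q_k^{out}(g_{out}^{0},\dots,g^k_{out}),$$
$$W_{in}\leftarrow W_{in}-Q^{in}_k(g_{in}^{0},\dots,g^k_{in})+\gamma\,\Xi_k .$$
The functions $Q$ act entrywise, are continuous, and grow at most linearly. The $\Xi_k$ are independent standard Gaussian matrices. The run is *fresh* if $\gamma>0$, or if no input lies in the span of the earlier batches.

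This covers SGD, momentum, entrywise clipping, and Adam with $\epsilon>0$. For $\alpha_{l,L}=L^{-1/2}$ it is Depth-$\mu$P [7]. A test input is a batch element that the loss ignores.

**Definition 3 (Depth profile).** A *profile* is a compact set $K\subset[0,\infty)$ containing $0$. Its *gaps* are the bounded components of its complement. The profile of a network is $K_L=\{t_0,\dots,t_L\}$, where $t_l=\sum_{k\le l}\alpha_{k,L}^2$. Convergence of profiles means Hausdorff convergence.

Let $\lfloor s\rfloor\le s\le\lceil s\rceil$ be the nearest points of $K$ on either side of $s$, and let $\Delta(s)=\lceil s\rceil-\lfloor s\rfloor$. With $f(z)=\pi^{-1}(z\arcsin z+\sqrt{1-z^2})+z/2$, solve
$$c(t)=c+\int_0^t\frac{f(c(\lfloor s\rfloor))-c(\lfloor s\rfloor)}{2+\Delta(s)}\,ds .\tag{1}$$
The *kernel of $K$* is
$$\kappa_K(c)=V_K\,c(\max K),\qquad V_K=e^{\operatorname{Leb}(K)/2}\prod_{\text{gaps}}(1+\Delta/2).$$

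## 4. Overview of Existing Results

For a finite profile, (1) is the usual kernel recursion. So at fixed $L$, for inputs with cosine $c$,
$$q_{L,n}(a,b)\to d^{-1}|a||b|\,\kappa_{K_L}(c)\quad\text{as }n\to\infty.\tag{2}$$
By [2], the covariance commutes in two cases:

- $\sum_l|\alpha_{l,L}^2-\zeta_l^2|\to0$ for some $\zeta\in\ell_2$;
- $\sum_l\alpha_{l,L}^2=1$ and $L\max_l\alpha_{l,L}^4\to0$.

We also use the following result. A *program* is a vector obtained by finitely many operations from vectors with i.i.d. Gaussian coordinates. The operations are coordinatewise Lipschitz maps, and multiplications by independent matrices $W$ with i.i.d. $\mathcal N(0,\sigma_W^2/n)$ entries or by their transposes.

**Proposition 1 (Master Theorem, [5, Theorem 2.10 and Box 1]).** *To programs $x^1,\dots,x^k$ correspond random variables $Z^{x^j}$ such that $\operatorname{avg}_i\psi(x_i^1,\dots,x_i^k)\to\mathbb E\psi(Z^{x^1},\dots,Z^{x^k})$ almost surely, for every polynomially bounded $\psi$. Coordinatewise maps act on the $Z$'s directly. The variable $Z^{Wx}$ is a Gaussian $\hat Z^{Wx}$ plus a linear combination of those $Z^y$ for which $W^\top y$ was used to compute $x$, and likewise for $W^\top$. The family of all these Gaussians is independent of the initial variables.*

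## 5. Main Results: Commutativity under Arbitrary Scaling

**Theorem 1 (The covariance decides commutativity).** *For any array $(\alpha_{l,L})$ of nonnegative numbers, the following are equivalent.*

1. *At initialization, $q_{L,n}(a,b)$ commutes for all $a,b$.*
2. *The profiles $K_L$ converge to a profile $K$.*
3. *The outputs of every fresh run commute.*

*In this case, the limiting covariance at initialization determines $K$ and the limit of every fresh run.*

Stability of the scaling is a consequence here, not an assumption. The theorem combines the two results below.

### 5.1 The Kernel Determines the Profile

**Theorem 2 (Rigidity).** *The map $K\mapsto\kappa_K$ from profiles to $C[-1,1]$ is continuous and injective.*

The proof is in Appendix A.

*Remark.* The nonlinearity is essential. For $\phi=\mathrm{id}$, the covariance is proportional to $\prod_l(1+\alpha_l^2)$. The hidden-layer tangent kernel is the covariance times $\sum_l\alpha_l^2/(1+\alpha_l^2)$. Take $\alpha_l^2=1/L$ for even $L$, and a single nonzero factor $\alpha_1^2=e-1$ for odd $L$. Then the covariance commutes, but the output after one gradient step does not.

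### 5.2 The Profile Determines Training

**Theorem 3 (Training limit).** *Consider networks with widths $n_N\to\infty$, arbitrary depths, and profiles $K_N\to K$. Assume that the run is fresh, or that $K$ is an interval and $W_{in}$ is frozen. Select finitely many of the vectors $Y_l(a),G_l(a)$ computed during the run, at layers whose times $t_l$ converge.*

*Then the joint empirical law of their coordinates converges in probability, in Wasserstein-2 distance. The limit is deterministic and depends only on $K$, the run and the limiting times. Outputs, covariances and tangent kernels converge at every step.*

The proof is in Appendices B and C. Every profile is a limit of finite ones, so the possible limits correspond bijectively to profiles.

*Examples.*

- The series of [2] give the closure of $\{\sum_{k\le l}\zeta_k^2:l\ge0\}$.
- Normalized sequences give $[0,1]$ as soon as $\max_l\alpha_{l,L}\to0$.
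- The choice $\alpha_{l,L}^2=l^{-2}+L^{-1}$ gives a series followed by a unit interval. Reversing the layer order gives a different limit.
- Cantor sets also occur.

### 5.3 Practical Implication

**Corollary 1.** *Fix a fresh run, $\Sigma<\infty$ and $\varepsilon>0$. There are $\delta>0$ and $n_0$ with the following property. Take two networks of any depths, with widths at least $n_0$ and $\sum_l\alpha_l^2\le\Sigma$, whose kernels $\kappa$ differ by at most $\delta$. With probability at least $1-\varepsilon$, their outputs differ by at most $\varepsilon$ throughout the run.*

Matching kernels at initialization is therefore enough for two wide networks to respond alike to any finite grid of hyperparameters.

## 6. Outline of Proof Techniques

For Theorem 2, we continue the inverse of the kernel into the upper half-plane. Each gap leaves a singularity of order $3/2$ on the boundary, which can be detected even where gaps accumulate. A contraction argument shows that the positions and strengths of these singularities determine the gaps.

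For Theorem 3, training adds a bounded drift that depends on all the weights. We therefore estimate all bounded drifts at once. Up to a mismatch $\varepsilon$ in every neuron, the ReLU gates can be encoded by adapted processes using $n\varepsilon^{-1+c}$ bits. This is just enough for chaining, and it controls the Jacobian uniformly in depth. Each forward and backward pass can then be approximated by a program of fixed size.

## 7. Conclusion and Limitations

For ReLU ResNets, the last-layer covariance at initialization is a complete test of commutativity, and it identifies the feature-learning limit.

We obtain no rates, and the number of steps is fixed. Freshness is used only to keep pre-activations from having an atom at zero or becoming entirely nonpositive. Noiseless training on repeated inputs is covered only when $K$ is an interval and $W_{in}$ is frozen.

## Appendix A. Recovering the Profile from the Kernel

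### A.1 Proof of Theorem 2

Equation (1) is uniquely solvable by Picard iteration. If $K_N\to K$, then $\lfloor s\rfloor$ and $\lceil s\rceil$ converge for all but countably many $s$. Gronwall's inequality, together with $\log V_K=\int\Delta^{-1}\log(1+\Delta/2)\,ds$, gives continuity.

For injectivity, first note that $V_K=\kappa_K(1)$. Let $S$ be the image of $K$ under $t\mapsto\int_0^tds/(2+\Delta(s))$. Its gaps have lengths $\beta=\Delta/(2+\Delta)<1$, and $S$ determines $K$. Since $f(y)-f(-y)=y$, the substitution $y=-c$ turns (1) into
$$y(t)=y_0-\int_0^tf(y(\lfloor s\rfloor))\,ds,$$
with floors now taken in $S$. It suffices to recover $S$ from the map $\Theta_S:y_0\mapsto y(\max S)$.

Let $\beta(s)$ be the gap length at $s$. Put $\ell(\beta,x)=\beta^{-1}\log(1-\beta x)$ and $\ell(0,x)=-x$. Linearizing the equation gives
$$\log\Theta_S'(y_0)=\int\ell\big(\beta(s),f'(y(\lfloor s\rfloor))\big)\,ds,\tag{3}$$
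where $f'(y)=\frac12+\frac1\pi\arcsin y$ and $f''(y)=1/(\pi\sqrt{1-y^2})$. Trajectories are nonincreasing and $-1$ is fixed. Hence $\Theta_S$ is real analytic on $(-1,1)$, with positive derivative.

**Step 1: reduction.** Suppose $\Theta_S=\Theta_{\tilde S}$ and $S\ne\tilde S$. Let $t_*$ be the largest common point up to which the two sets agree. The flow up to $t_*$ is shared, and its image is a nondegenerate interval. By analyticity, the remaining flows coincide. We may therefore assume $t_*=0$. Neither set is $\{0\}$, since only $S=\{0\}$ has $\Theta_S(1)=1$.

**Step 2: an initial gap.** Differentiate (3). Since $1-y(t)\ge1-y_0$, dominated convergence gives
$$\lim_{y_0\uparrow1}\pi\sqrt{2(1-y_0)}\,\frac{\Theta_S''}{\Theta_S'}(y_0)=-\frac{\beta}{1-\beta},$$
where $\beta$ is the length of the gap starting at $0$, or $0$ if there is none. A common initial gap would contradict $t_*=0$. So both sets accumulate at $0$.

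**Step 3: detecting all gaps near $0$.** Continue $f$ to a small closed upper half-disc centered at $1$. There $f$ is $C^1$ and $|f-1|,|f'-1|\le1/10$. Moreover
$$|f''(y)|\le\frac{C}{|y-1|^{1/2}},\qquad |f'(y)-f'(\tilde y)|\le\frac{C|y-\tilde y|}{\max(|y-1|,|\tilde y-1|)^{1/2}}.\tag{4}$$
Also $\operatorname{Im}f\ge0$. On the real axis this follows from $\operatorname{Im}f'(y)=\pi^{-1}\operatorname{arccosh}y$ for $y>1$. It extends upward because $\operatorname{Re}f'>0$.

Fix a small $\varepsilon_0$ and a point $\varepsilon\in S\cap(0,\varepsilon_0)$. For $w$ in the half-disc of half the radius, solve
$$y(t;w)=w+\int_t^\varepsilon f(y(\lfloor s\rfloor;w))\,ds$$
by contraction. The solution is holomorphic in $w$ and $C^1$ up to the boundary. It satisfies $\operatorname{Im}y\ge\operatorname{Im}w$, and $\partial_wy$ is close to $1$. Put $\psi(w)=y(0;w)$, and let $\psi_t$ be the same backward flow started at $t\in S$. For real $w$, define
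$$m(w)=\lim_{\eta\downarrow0}\pi\sqrt{2\eta}\,\frac{|\psi''(w+i\eta)|}{|\psi'(w+i\eta)|^{3/2}}.$$

By the analogue of (3),
$$\frac{\psi''}{\psi'}=\int_0^\varepsilon\frac{f''(y)\,\partial_wy}{1-\beta(s)f'(y)}\,ds,\qquad y=y(\lfloor s\rfloor;\cdot).$$
After multiplication by $\sqrt\eta$, the integrand is bounded by (4). It tends to zero unless $y(\lfloor s\rfloor;w)=1$. Since $\operatorname{Re}y$ is strictly monotone in time, $y=1$ at no more than one time $t$. That time contributes only if it starts a gap.

Thus $m$ vanishes except at the points $w(t)$, where $t$ starts a gap $(t,t+\beta)$ and $w(t)$ is the forward image of $1$ from time $t$ to time $\varepsilon$. At such a point, $y(t;w+i\eta)-1\sim i\eta\,\partial_wy$ and $\psi'=\psi_t'(1)\,\partial_wy$. Therefore
$$\psi(w(t))=\psi_t(1),\qquad m(w(t))=\frac{\beta}{1-\beta}\,|\psi_t'(1)|^{-1/2}.\tag{5}$$
The same limit is obtained along any curve that meets the real axis perpendicularly.

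Let $\Theta_+$ be the forward flow from $\varepsilon$ to $\max S$. It is analytic near $w(0)<1$, and $\psi\circ\Theta_+^{-1}=\Theta_S^{-1}$ just to the left of $\Theta_S(1)$. Repeat the construction for $\tilde S$. By uniqueness of holomorphic continuation from a boundary interval, $\tilde\psi=\psi\circ\chi$ near $\tilde w(0)$, where $\chi=\Theta_+^{-1}\circ\tilde\Theta_+$ is real analytic with $\chi'>0$. The chain rule then gives $\tilde m=m\circ\chi$.

The function $w(t)$ is continuous and strictly increasing on $S$. We thus obtain an order-preserving bijection between the gaps starting in some neighbourhoods of $0$ in $S$ and in $\tilde S$. It preserves both quantities in (5).

**Step 4: matched gaps coincide.** Let $e$ be the supremum of $|t-\tilde t|+|\beta-\tilde\beta|$ over matched gaps. Fix one pair, with $t\le\tilde t$ say, and reverse time from $t$ and from $\tilde t$ respectively.

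The earlier gaps become intervals $I_k=(r_k-\beta_k,r_k)$ and $\tilde I_k$, whose endpoints differ by at most $2e$. Set $p=r_k$ and $\beta(\cdot)=\beta_k$ on $I_k$. Set $p(s)=s$ and $\beta(s)=0$ elsewhere in $[0,\tilde t]$. Define $\tilde p$ and $\tilde\beta(\cdot)$ likewise. Then
$$\int_0^{\tilde t}\frac{|p-\tilde p|+|\beta(s)-\tilde\beta(s)|}{\max(p,\tilde p)^{1/2}}\,ds\le Ce\sqrt{\varepsilon_0}.\tag{6}$$
Indeed, on $I_k\cap\tilde I_k$ the integrand is at most $3e/\sqrt s$. Elsewhere it is at most $2\beta(s)/\sqrt p+2\tilde\beta(s)/\sqrt{\tilde p}$. Finally, $|I_k\triangle\tilde I_k|\le4e$ and $\sum_k\beta_k/\sqrt{r_k}\le\int_0^{\varepsilon_0}s^{-1/2}ds$.

Let $z(s)=1+\int_0^sf(z(p(u)))\,du$, so that $\psi_t(1)=z(t)$. By (6) and Gronwall's inequality, $\sup|z-\tilde z|\le Ce\sqrt{\varepsilon_0}$. Since $z(t)=\tilde z(\tilde t)$ and $\operatorname{Re}z'\ge0.9$, it follows that $|t-\tilde t|\le Ce\sqrt{\varepsilon_0}$.

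Next,
$$\log\psi_t'(1)=-\int_0^t\ell\big(\beta(s),f'(z(p(s)))\big)\,ds,\qquad |z(p)-1|\ge0.9p.$$
By (4) and (6), the two logarithms differ by at most $Ce\sqrt{\varepsilon_0}$. Equality of the strengths in (5) gives $|\beta-\tilde\beta|\le Ce\sqrt{\varepsilon_0}$.

Hence $e\le Ce\sqrt{\varepsilon_0}$ with an absolute constant $C$, so $e=0$ for small $\varepsilon_0$. The two sets agree near $0$ and accumulate there, which contradicts $t_*=0$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

Theorem 3 shows that statement 2 implies statements 1 and 3.

By (2), statement 1 implies that $\kappa_{K_L}(c)$ converges for $|c|<1$. Statement 3 implies the same. To see this, take one unit gradient step on $v$ alone with loss $-F(a)$, and evaluate at an input $b$ not collinear with $a$. The output is $\langle v,Y_L(b)\rangle+q_{L,n}(a,b)$, and its first term vanishes as $n\to\infty$ at fixed $L$.

For $c>0$ we have $\kappa_{K_L}(c)\ge c(1+\max K_L/2)$. So the $K_L$ are uniformly bounded, hence relatively compact. All subsequential limits have the same kernel, so they are equal by Theorem 2. This proves statement 2. The last assertion follows from Theorems 2 and 3.

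If Corollary 1 failed, compactness would give two sequences of networks violating it whose profiles converge to limits with equal kernels. Theorems 2 and 3 rule this out. ∎

## Appendix B. Depth-Uniform Estimates for Arbitrary Drifts

Let $B$ be an $n\times n$ matrix Brownian motion whose entries have variance $t/n$, and let $B(I)$ be its increment over $I$. We discard layers with $\alpha_l=0$ and realize $\alpha_lW_l=B([t_{l-1},t_l])$. We use repeatedly that a ball of radius $\Lambda$ has a $\delta$-net of at most $(3\Lambda/\delta)^n$ points.

### B.1 A Martingale Inequality

**Lemma 1.** *Let $M$ be a continuous martingale in $\mathbb R^n$ with orthogonal coordinates. For a fixed partition into intervals $[s_P,t_P]$, put $X(t)=\sum_P\|M(t\wedge t_P)-M(t\wedge s_P)\|^2$. For $H\ge1$,*
$$\mathbb P\big(\exists t:\ X(t)\ge8VH\ \text{ and }\ \max_i\langle M_i\rangle_t\le V\big)\le e^{-nH}.$$

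*Proof.* Write $X=\operatorname{avg}_iX_i$ and $v_i=V+\langle M_i\rangle$. We have $dX_i=2m_i\,dM_i+dv_i$ with $m_i^2\le X_i$. By Itô's formula, $(V/v_i)^{1/2}e^{X_i/2v_i}$ is a local supermartingale, and by orthogonality so is the product over $i$. On the stated event, the product reaches $2^{-n/2}e^{2nH}\ge e^{nH}$. ∎

Nets and a dyadic union bound give $\|B(I)\|\le C|I|^{1/3}$ for all $I$ in a bounded range, outside an event of probability $Ce^{-n}$.

We also need the following consequence. Let $e=e(s)+\int_sdB\,w$ with $w$ adapted, let $\delta$ be known at time $s$, and let $\tau H\le1/64$. Stopping when $\|e-e(s)\|$ reaches $\delta$ shows that, outside probability $e^{-nH}$,
$$\|w(t)\|\le\delta+\sup_{[s,t]}\|e-e(s)\|\ \text{ on }[s,s+\tau]\quad\Longrightarrow\quad\sup_{[s,s+\tau]}\|e-e(s)\|\le6\delta\sqrt{\tau H}.\tag{7}$$

### B.2 Forward Paths

A *stretch* is a finite grid $0=t_0<\dots<t_m=T<1$. We append $[T,1]$ as a dummy layer. A *path* is
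$$Y(t)=y+\int_0^tdB\,x+\int_0^t\xi\,ds,\qquad x(s)=\phi(Y(\lfloor s\rfloor)).$$
The first integral is a finite sum, so $y$ and $\xi$ may depend on $B$ in any way. Let $\Phi_{s,t}$ denote the flow with $\xi=0$.

Let $\mathcal P_j$ be the partition by the points $\lfloor k2^{-j}\rfloor$ and $\lceil k2^{-j}\rceil$, and let $\pi_j(t)$ be the left end of the cell containing $t$. Each cell is either a single layer or *compound*. Each compound cell lies in its own dyadic interval of length $2^{-j}$. It has at most three children in $\mathcal P_{j+1}$, of which at most two are compound. For large $j$, all cells are single layers.

**Lemma 2.** *Let $\Lambda\ge1$, $0<\varepsilon\le1/2$ and $T\le c(\Lambda)/\log(1/\varepsilon)$. Outside probability $Ce^{-n}$, every path with $\|y\|\le\Lambda$ and $\mu:=\sup\|\xi\|\le\Lambda$ satisfies*
$$\sup_{t\le T}\|Y(t)-y\|\le C\sqrt{T\log\tfrac1{\varepsilon T}}\,\big(\|\phi(y)\|+\varepsilon\big)+CT\mu.\tag{8}$$
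*For $\varepsilon=1/2$, such paths also have the following properties.*

- **(P1)** *$\sup\|x-x\circ\pi_j\|\le C2^{-j/3}$, and $\pi_j$ takes at most $C2^j$ values.*
- **(P2)** *For every $\delta\le1$, $x$ is uniformly within $\delta$ of a member of a fixed family of at most $\exp(Cn\delta^{-3/2})$ adapted processes that are constant on layers.*

*Proof.* Let $\mathcal N_j$ be an $\varepsilon4^{-j}$-net of the ball of radius $2\Lambda$. Put $H_j=C(j+\log(1/\varepsilon))$ and $\theta_j=6\sqrt{2^{-j}H_j}$. Choose $j_0$ minimal with $\sum_{j\ge j_0}\theta_j\le1/10$, and choose $c(\Lambda)$ so that $T<2^{-j_0}$.

By (7) and a union bound, the following holds for all $j\ge j_0$, every cell $P=[s,t]\in\mathcal P_j$ of length at most $2^{-j}$, every child $P'=[s',t']$, and all $z\in\mathcal N_j$, $z'\in\mathcal N_{j+1}$:
$$\sup_P\|\Phi_{s,\cdot}(z)-z\|\le\theta_j\|\phi(z)\|,\qquad \sup_{P'}\|\Phi_{s,\cdot}(z)-\Phi_{s',\cdot}(z')\|\le(1+\theta_j)\|\Phi_{s,s'}(z)-z'\|.$$

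Assume first that $\sup_{[0,T]}\|Y\|\le2\Lambda$. Let $z_P\in\mathcal N_j$ be nearest to $Y(s)$, and put $e_P=\sup_P\|Y-\Phi_{s,\cdot}(z_P)\|$. A single layer has $e_P\le\mu|P|+C\varepsilon4^{-j}$. A compound cell has
$$e_P\le(1+\theta_j)^3\Big(\sum_{P'}e_{P'}+4\varepsilon4^{-j}\Big).$$
There are at most $2^{k-j}$ compound descendants at level $k$. Iterating therefore gives $e_P\le C(\mu+\varepsilon)2^{-j}$.

Together with the first flow bound, this proves (8) and (P1). The processes $\phi(\Phi_{s_P,\lfloor t\rfloor}(z_P))$ approximate $x$ within $C2^{-j}$, and there are at most $\exp(Cnj2^j)$ of them. This proves (P2).

Finally, for small $c(\Lambda)$, (8) improves the assumed bound to $3\Lambda/2$. If some path exceeded $2\Lambda$, scaling $(y,\xi)$ down would produce a path with supremum exactly $2\Lambda$, a contradiction. ∎

Fix $\sigma>0$, and call such a path *regular* if $\|\phi(y)\|\ge\sigma$. From now on, constants depend on $\Lambda$ and $\sigma$, we assume $T\le T_0(\Lambda,\sigma)$, and we work on the event of Lemma 2. Regular paths then satisfy $\sigma/2\le\|x\|\le2\Lambda$.

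Section B.3 uses only this bound, (P1), (P2) and $\|\xi\|\le\Lambda$. All four survive restriction to a dyadic interval followed by Brownian rescaling of $B$ and $Y$, with $x$ left unscaled.

### B.3 Encoding the Gates

Let $D(t)=\operatorname{diag}\mathbf 1\{Y(\lfloor t\rfloor)>0\}$. Put $\nu=1100$. Let $r\ge r_0$ be a large power of two, let $R=r^{2\nu}$, and let $p\in\{r,r^{60}\}$.

Take a step function $\hat x$ with the same pieces as $\pi_j$ and with $\sup\|\hat x-x\circ\pi_j\|\le4^{-j}$. Write
$$Y=y+\omega+e+\int\xi,\qquad \omega=\int dB\,\hat x,\qquad e=\int dB\,(x-\hat x).$$
Split a dyadic interval $I$ into $p$ equal parts. Its *marked points* are the endpoints $u$ of the parts, together with those $\lfloor u\rfloor$ that lie in $I$. Call $I$ *$p$-good for neuron $i$* if:

- **(G1)** $\omega_i$ oscillates by at most $\sqrt{|I|/p}\,\log p$ on each part, and every window of width $\sqrt{|I|}/p$ contains $\omega_i(u)$ for at most $\log^2p$ marked points $u$;
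- **(G2)** $e_i$ oscillates by at most $\sqrt{|I|}/p$ on $I$;
- **(G3)** $\int_I|\xi_i|\le\sqrt{|I|}/p$.

Below, $M$ ranges over powers of two. For $m=1,2,3$, define
$$X_i^{(m)}=\sup_{M\ge M_0}\big(\#\{I:\ |I|=1/M,\ \text{(G}m\text{) fails}\}-M/R\big)_+ .$$

**Lemma 3.**

(a) *For fixed $\hat x$ with $\sigma/4\le\|\hat x\|\le3\Lambda$, the $X_i^{(1)}$ are independent, and $\mathbb Ee^{X_i^{(1)}}\le1+\sum_{M\ge M_0}e^{-M/2R}$.*

(b) *If $2^j\ge p^{15}$, then outside probability $2e^{-np}$ we have $\operatorname{avg}_iX_i^{(2)}\le Cp^22^{-j/6}$, for all regular paths and all $\hat x$.*

(c) $X_i^{(3)}\le4p^2\int\xi_i^2\,\mathbf 1\{|\xi_i|>\sqrt{M_0}/2p\}$.

*Proof.* (a) The $\omega_i$ are independent Gaussian processes with independent increments, and their volatility is bounded above and below. Fix a window of width $2\sqrt{|I|}/p$. Given the past at any marked point, the expected number of later marked visits to it is at most $C+C\sum_{k\le p}(kp)^{-1/2}\le C$. By the Markov property, the number of visits has an exponential tail.

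Center the window at each marked value in turn, and use Gaussian tails for the oscillations. Then (G1) fails with probability at most $Cpe^{-c\log^2p}\le1/4R$, independently over disjoint intervals. The binomial moment generating function gives (a).

(b) Put $\delta_k=C2^{-j/3-k}$. Apply (P2) to $x$ and to $x\circ\pi_j$, and use a net for $x\circ\pi_j-\hat x$. With (P1), this gives a decomposition $x-\hat x=\sum_{k\ge0}w_k$. Here $w_k$ lies in a fixed family of at most $\exp(Cn\delta_k^{-3/2})$ adapted processes, which we truncate so that all have norm at most $\delta_k$.

If (G2) fails, then for some $k$ the process $(\int dB\,w_k)_i$ oscillates by more than $\theta_k\sqrt{|I|}$ on $I$, where $\theta_k=2^{-k/8}/(13p)$. Fix $w_k$, let $Z_i(M)$ count such intervals of length $1/M$, and put $\lambda=\theta_k^2/(16\delta_k^2)$.

Consider $m$ prescribed pairs $(i,I)$, with disjoint intervals for each $i$. Stop each increment when its modulus reaches $\theta_k\sqrt{|I|}/2$, divide it by $\sqrt{|I|}$, and sum with fixed signs. The resulting martingale has bracket at most $m\delta_k^2$. If all $m$ oscillations occur, it reaches $m\theta_k/2$ for some choice of signs. This has probability at most $(2e^{-2\lambda})^m$. Hence, for all $(M_i)$,
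$$\mathbb E\exp\Big(\lambda\sum_iZ_i(M_i)\Big)\le\prod_i(1+2e^{-\lambda})^{M_i}.$$

Let $a=2^{-k-1}/R$ and $X_{i,k}=\sup_M(Z_i(M)-aM)_+$. Since $\lambda\ge cp^82^{7k/4}$, we have $2e^{-\lambda}\le\lambda a/2$. Summing over $(M_i)$ gives $\mathbb E\exp(\lambda\sum_iX_{i,k})\le(C\log(1/a))^n$.

By Markov's inequality and a union bound over $w_k$, outside probability $\exp(-n\delta_k^{-3/2})$,
$$\operatorname{avg}_iX_{i,k}\le C\delta_k^{-3/2}/\lambda\le Cp^22^{-j/6-k/4}.$$
Summing over $k$ proves (b).

(c) Values $|\xi_i|\le\sqrt M/2p$ supply at most half of the threshold in (G3). By Cauchy–Schwarz, each failure contributes at least $1/(4p^2)$ to the integral. ∎

Call $I$ *active* for $i$ if $Y_i$ has a zero in its closure. Call it *crowded* if more than $\sqrt r\log^4r$ of its $r$ parts are active.

An $r$-good interval is not crowded. Indeed, suppose $|Y_i|\le\sqrt{|I|}/r$ somewhere on a part. Then $\omega_i$ at the left end of that part lies in a fixed window of width $C\sqrt{|I|/r}\,\log r$. By (G1), this happens for at most $C\sqrt r\log^3r$ parts.

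Define
$$h_i=\sup_M\big(\#\{\text{crowded }I:\ |I|=1/M\}-3M/R\big)_+.$$
Let $N_i$ be the least power of two that is at least $\max(h_i,r^{18})$. Let $D_i^r$ be $D_i$ frozen at the left endpoints of the dyadic intervals of length $1/(N_iR)$.

**Lemma 4.** *Outside probability $Ce^{-nr}$, every regular path satisfies:*

(a) $\operatorname{avg}_ih_i\le r^{17}$ *and* $\operatorname{avg}_i\operatorname{Leb}\{t:|Y_i(t)|\le r^{-10}\}\le r^{-1/3}$;

(b) $\max_i\int|D_i-D_i^r|\le r^{3-\nu}$;

(c) *$D^r$ belongs to a fixed family of at most $\exp(nr^{\nu-8})$ adapted processes.*

*Proof.* For each $p$, take $2^j=p^{15}$ and $M_0=1$, and choose $\hat x$ from a net of size at most $\exp(np^{16})$. Lemma 3 and a union bound over this net give
$$\operatorname{avg}_i\big(X_i^{(1)}+X_i^{(2)}+X_i^{(3)}\big)\le p^{17}.\tag{9}$$

(a) Use (9) with $p=r$. For the second bound, apply the count of parts above to the good intervals of length $r^{-18}$.

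(b) Let $a_g$ be the number of active intervals of length $1/(N_ir^g)$. For $g<2\nu$, at most $4N_i$ intervals of that length are crowded. Thus $a_0\le N_i$ and
$$a_{g+1}\le\sqrt r\,(\log^4r)\,a_g+4rN_i.$$
It follows that $a_g\le N_ir^{2+g/2}$ for $g\le2\nu$.

A finest interval in which $D_i$ jumps is either active, or contains the first grid point after an active one or after time $0$. So there are at most $2a_{2\nu}+1$ such intervals, which gives (b).

(c) Let $p=r^{60}$, and call the intervals of length $p/(N_iR)$ *blocks*. To reproduce $D_i^r$, we need only its initial value and the signs of $Y_i$ at the marked points of the blocks.

Record $\hat x$ once. For each $i$, record $N_i$, the initial gate, the spacings between active blocks, and the sign on each inactive run. At most $N_ir^{\nu-28}$ blocks are active, so this costs $O(N_ir^{\nu-28}\log r)$ bits.

On a $p$-good active block $I=[s,t]$, record a value $\hat y$ within $\sqrt{|I|}/p$ of $Y_i(s)$. Since the block is active and good, polynomially many values in $p$ suffice. The predictor $\hat y+\omega_i(u)-\omega_i(s)$ is within $3\sqrt{|I|}/p$ of $Y_i(u)$. By (G1), its sign is wrong at no more than $6\log^2p$ marked points, and we list these. The cost per block is $O(\log^3r)$ bits.

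On the other active blocks, list all $O(p)$ signs. By (9), there are $O(p^{17})$ such blocks per neuron on average.

Since $\operatorname{avg}_iN_i\le2r^{18}$, the total length is $n\cdot O(r^{\nu-10}\log^3r+r^{1080})$. For a fixed code, the decoded gate at time $t$ depends only on $\omega$ up to time $t$. It is therefore adapted. ∎

### B.4 The Jacobian

For a matrix function $U$ with $\|U\|\le\Lambda$, put $A(I)=\int_I(dB+U\,ds)\,D$. Let $J_{s,t}$ be the ordered product of $\mathrm{Id}+A(P)$ over the layers $P\subset[s,t]$. Let $J^{(j)}$ be the same product over the cells of $\mathcal P_j$ in $[0,T]$.

**Proposition 2.** *Outside probability $Ce^{-n}$, for all regular paths, all $U$, all $r\ge r_0$ and all intervals $I$,*
$$\|A(I)\|\le C|I|^{3/8},\qquad\Big\|\int_IdB\,(D-D^r)\Big\|\le Cr^{-2},$$
$$\|J_{s,t}-\mathrm{Id}\|\le C|t-s|^{3/8},\qquad\|J_{0,T}-J^{(j)}\|\le C2^{-cj}.$$

*Proof.* **First order.** Take $U=0$ for now, and put $A^r(I)=\int_IdB\,D^r$. For a unit vector $u$, consider the martingales
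$$\int dB\,(D^{2r}-D^r)u\qquad\text{and}\qquad\int(D^{2r}-D^r)\,dB^\top u.$$
Both have orthogonal coordinates, whose brackets are at most $2r^{3-\nu}$ by Lemma 4(b).

Apply Lemma 1 with $H=Cr^{\nu-8}$ to all pairs of codes and all $u$ in a $1/2$-net of the sphere. Use the trivial partition and each $\mathcal P_{j+1}$ with $2^j\le R$. Then sum over $r,2r,4r,\dots$, noting that $A^r\to A$ because the grid is finite. This proves the second claim, and also
$$\sum_{P\in\mathcal P_{j+1}}\big(\|(A-A^r)(P)u\|^2+\|(A-A^r)(P)^\top u\|^2\big)\le Cr^{-4}\qquad(2^j\le R).\tag{10}$$

Applying Lemma 1 to $A^r$ itself now gives $\sup_I\|A(I)\|\le r^\nu$, outside probability $Ce^{-nr}$. Put $\epsilon=1/(24\nu)$. Rescale each dyadic interval of length $2^{-m}$, and use this bound there with $r\asymp r_02^{\epsilon m/\nu}$. The failure probabilities are summable, so
$$\|A(I)\|\le C|I|^{1/2-\epsilon}\quad\text{for all }I.\tag{11}$$

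**Second order.** For a compound $P\in\mathcal P_j$, let $\Gamma_P=\sum_{P'<P''}A(P'')A(P')$, summed over its children. We claim that over any run of consecutive compound cells,
$$\Big\|\sum\Gamma_P\Big\|\le C2^{-j/(2\nu)}.\tag{12}$$
Choose $r\asymp2^{j/(2\nu)}$ with $R\ge2^j$. By (11), the sum of $\|A(P')\|^2$ over all the children is at most $C2^{2\epsilon j}$. By (10) and Cauchy–Schwarz, replacing $A$ by $A^r$ costs at most $Cr^{-2}2^{\epsilon j}$.

After this replacement, the sum applied to $u$ is an increment of the martingale $\int dB\,w$, where $w=D^r\sum_{P'<P''}A^r(P')u$ on $P''$. Here $\int\|w\|^2\le C2^{-j+2\epsilon j}$. Lemma 1 with $H=C2^{j/2}$ bounds the increment by $C2^{\epsilon j-j/4}$, for all codes and all $u$. This proves (12).

A nonzero $U$ changes each $\Gamma_P$ by $O(2^{-11j/8})$, so (11) and (12) remain valid.

**Products.** Let $P\in\mathcal P_m$ be compound, and put $c_0=1/(16\nu)$. By (11) and (12), the sum of $\Gamma$ over its level-$k$ descendants has norm at most
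$$C\min\big(2^{-k/(2\nu)},\,2^{-m+2\epsilon k}\big)\le C2^{-3m/4-c_0k}.$$
Let $\mathbb A_P^j$ be the total of these sums over $m\le k<j$. Write the level-$j$ product over $P$ as $\mathrm{Id}+A(P)+\mathbb A_P^j+E_P^j$. Single layers have $\mathbb A=E=0$.

Put $e_m=\max_P\|E_P^j\|$, so that $e_j=0$. Multiplying the expansions of the children gives
$$e_m\le(2+C2^{-3m/8}+Ce_{m+1})\,e_{m+1}+C2^{-9m/8}.$$
Since $2\cdot2^{-9/8}<1$, downward induction gives $e_m\le C'2^{-9m/8}$ for $m\ge m_0$.

Likewise, $d_m=\max_P\|E_P^\infty-E_P^j\|$ satisfies $d_j\le C2^{-9j/8}$ and
$$d_m\le(2+C2^{-3m/8})\,d_{m+1}+C2^{-9m/8-c_0j}.$$
Hence $d_{m_0}\le C2^{-c_0j}$. Taking $T_0<2^{-m_0}$ proves the fourth claim.

For the third claim, split $[s,t]$ into cells, with boundedly many of length $O(2^{-k})$ from each level $k\ge\log_2(1/|t-s|)-1$. ∎

## Appendix C. Infinite Width and Depth Limits During Training

Here "whp" means with probability tending to one as $N\to\infty$.

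### C.1 Tame Vectors

Programs are built from the initial Gaussian vectors, the noise, and the matrices $B(I)$ for fixed intervals $I$. Call a sequence $X_N$ *tame* if, for every $\varepsilon$, some program is whp within $\varepsilon$ of it. We use three facts.

- **(T1)** Joint empirical laws of tame vectors converge in probability, in Wasserstein-2 distance. This follows from Proposition 1.
- **(T2)** Tameness is preserved by arbitrarily good approximation, by scalars that converge in probability, by continuous coordinatewise maps of linear growth, and by $B(I_N)$ and $B(I_N)^\top$ for convergent intervals $I_N$. It is also preserved by the gate $\mathbf 1\{X>0\}$, provided $X$ is tame and its limit has no atom at $0$.
- **(T3)** If $X_N(s)$ is uniformly bounded whp and tame for almost every $s$, then $\int X_N(s)\,ds$ is tame.

Fact (T2) follows by Lipschitz approximation, using the uniform square integrability given by (T1).

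For (T3), compare the integral with a quadrature at $m$ points. By (T1) and dominated convergence, the squared error has a deterministic limit. Its mean over independent uniform points is $O(1/m)$, so some choice of points achieves that bound.

Call a field on $K_N$ tame if it is uniformly bounded whp and is tame along every convergent sequence of grid points. We show by induction over the steps that all the fields $Y$ and $G$ are tame.

### C.2 The Induction Step

Assume the fields of all earlier steps are tame. Then their $\chi_a$ converge, and the current $v$ and $W_{in}a$ are tame. On a layer $P$, the current matrix $\alpha_lW_l$ equals $B(P)+\int_PU$, where $U=-n^{-1}\sum_kQ_k(g_l^0,\dots,g_l^k)$. Linear growth of the $Q_k$ bounds the Frobenius norm of $U$ whp.

For tame $x$ and almost every $s$, the coordinate $(U(s)x)_i$ is a function of the $i$-th coordinates of the earlier backward vectors. By (T1), this function converges locally uniformly in probability to a fixed continuous function, with uniform linear growth. So $U(s)x$ is tame, and similarly so is $U(s)^\top x$.

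For any $T_0$, we can cut the network into a fixed number of pieces with convergent endpoints. Each piece is either a stretch of length at most $T_0$ or one layer converging to a gap of $K$. Any convergent sequence of grid points can be made a cut point.

On a stretch, the forward pass is a path with $\xi=Ux$. By homogeneity and (8), its norm at most doubles on a short stretch. Thus $Y$ is bounded whp. Fix $\Lambda$ large enough to bound $U$, and also the states and drifts of all trajectories started within distance $1$ of $Y$.

Appendix B applies with any unit of time in $[1,2]$. On each stretch, we choose the unit so that the nonzero dyadic points avoid the null sets that occur below. In particular, the endpoints of every $\mathcal P_j$ converge.

### C.3 The Forward Pass

Single layers preserve tameness, by (T2) and (T3). Consider a stretch with a tame input $y$ such that $\|\phi(y)\|\ge3\sigma$ whp, where $\sigma\le1/4$ and $T\le T_0(\Lambda,\sigma)$. Let $\Psi$ be the trained flow, and fix a large $j$.

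Apply Proposition 2 from each of the finitely many points $s$ of $\mathcal P_j$. It shows that $\Psi_{s,T}$ is $C$-Lipschitz on the ball of radius $2\sigma$ about $y$.

On a compound cell $P$, scale the drift by $\theta\in[0,1]$. The $\theta$-derivative of the endpoint is $\int_PJ_{\lceil s\rceil,t_P}\,\xi(s)\,ds$, where $J$ is computed with $U=0$. By Proposition 2 and (P1),
$$\Psi_P(z)=\Phi_P(z)+\int_PU(s)\phi(z)\,ds+O(2^{-4j/3}).$$

Let $\Phi_P'$ be the drift-free flow on the coarser grid $\mathcal P_{6j}$. On a $4^{-j}$-net, (7) with $\delta=C4^{-j}$ and $H=Cj$ gives $\|\Phi_P-\Phi_P'\|\le C4^{-j}$. Both maps are $C$-Lipschitz by Proposition 2, so this bound extends to the ball of radius $3\sigma/2$ about $y$.

Now compose the maps
$$z\mapsto\Phi_P'(z)+\int_PU(s)\phi(z)\,ds,\qquad P\in\mathcal P_j.\tag{13}$$
They are exact on single layers, and they preserve tameness. Telescoping with the Lipschitz bound on $\Psi$ keeps the iterates in that ball, and gives a total error $O(2^{-j/3})$. Since $j$ is arbitrary, $Y(T)$ is tame.

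### C.4 Nondegeneracy

We verify the lower bound on $\|\phi(Y)\|$ used above. We also show that, for almost every $s$, the limit of $Y(\lfloor s\rfloor)$ has no atom at $0$.

**Fresh runs.** The input is $Y_0=Z+X_0$. Here $Z$ has i.i.d. nondegenerate Gaussian coordinates and is independent of all earlier passes. It is either the latest noise applied to $a$, or the initial $W_{in}$ applied to the new component of $a$. The vector $X_0$ and all earlier fields are approximated by *old* programs, which do not involve $Z$.

The scheme (13) uses no transposed matrix, and by Section C.2 its drift terms are approximated by old programs. Every approximant is therefore $Z$, plus an old program, plus terms $B(I)x$. Transposes occur only inside old programs. By Proposition 1, its limit is $Z$ plus an independent variable. This property passes to the limit of $Y$, which consequently has no atom.

The independent variable has second moment at most $\Lambda^2$. Hence
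$$\lim\|\phi(Y)\|^2\ge\tfrac34\,\mathbb E\phi(Z-2\Lambda)^2>0.$$
This bound is known in advance, so Section C.3 applies to each piece in turn.

**$K$ an interval and $W_{in}$ frozen.** Here $\|\phi(Y_0)\|$ has a positive limit. Apply (8) with $\varepsilon=2^{-k}$ and $\mu\le\Lambda(\|\phi(y)\|+\sup\|Y-y\|)$. If $\|\phi(y)\|\ge2^{-k}$, then $\|\phi(Y)\|\ge2^{-k-1}$ for a time $c/k$. Since $\sum1/k=\infty$ and the layer lengths tend to zero, finitely many such stretches cover the network. This gives the lower bound.

Also $\|Y(s)-Y(\lfloor s\rfloor)\|\to0$. By Lemma 4(a) and Fatou's lemma, the mass of the atom at $0$, integrated over a stretch, is at most $Cr^{-1/3}$ for every $r$. So it vanishes.

### C.5 The Backward Pass

A gap has positive length, so by Section C.4 the limit of $Y$ at its left end has no atom at $0$. The corresponding single layer therefore preserves tameness.

On a stretch, $G(t)=J_{t,T}^\top G(T)$, which is bounded by Proposition 2. Replacing $J_{0,T}$ by $J^{(j)}$, it suffices to show that $A(P)^\top u$ is tame for every program $u$. The part involving $U$ is tame by (T2) and (T3). It remains to treat
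$$X=\int_PD\,dB^\top u .$$
Let $X^r$ be the same integral with $D^r$ in place of $D$. Then $\|X-X^r\|\le Cr^{-2}$ whp.

**No mass escapes to rare neurons.** We claim that for every $\varepsilon$ there is a level $b$ with $\operatorname{avg}_i(|X_i|-b)_+^2\le\varepsilon$ whp. It suffices to prove this for $X^r$, for each fixed $r$.

Any finite set of programs involves $B$ only through its increments over a finite partition. Let $E$ interpolate $B-B'$ linearly on that partition, where $B'$ is an independent copy of $B$. Then $\tilde B=B-E$ is a matrix Brownian motion independent of those programs. Applying $\dot E(s)$ or its transpose to a program gives a program in $B$ and $B'$.

Choose $j$ so large that the bound in Lemma 3(b), with $p=r$, is below $\varepsilon$. The forward field is tame, so we may take the values of $\hat x$ to be programs. Decompose
$$Y=y+\int d\tilde B\,\hat x+e+\int(\xi+\dot E\hat x).$$
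An interval that is $r$-good for this decomposition is again not crowded.

Apply Lemma 3(a) to $\int d\tilde B\,\hat x$, conditionally on the programs. Apply Lemma 3(c) to $\xi+\dot E\hat x$, whose squares are uniformly integrable over $(i,s)$ by (T1). For large $M_0$, both give an average excess of at most $\varepsilon$ whp. At scales $M<M_0$ there are fewer than $M_0$ intervals. Hence
$$\operatorname{avg}_i(h_i-M_0)_+\le3\varepsilon\quad\text{whp}.$$
So the $N_i$ are uniformly integrable.

Let $\zeta=\tilde B^\top u$, and put
$$Z_i=\sup_M\Big(\sum_{|I|=1/M}|\zeta_i(I\cap P)|-2\|u\|\sqrt M\Big)_+.$$
Given the programs, the $Z_i$ are independent, and Gaussian concentration bounds all their moments. Finally,
$$|X_i^r|\le2\|u\|\sqrt{N_iR}+Z_i+\int|(\dot E^\top u)_i|\,ds.$$
All three terms are uniformly square integrable, which proves the claim.

**Approximation by a program.** By Lemma 4(a), $N_i=r^{18}$ for all but a fraction $1/r$ of the neurons. On those neurons, $X^r$ is a Riemann sum with the fixed mesh $1/(r^{18}R)$. Drop its term at time $0$, at a cost of $O(r^{-2})$. The rest of the sum is tame, by Section C.4 and (T2).

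Thus the truncation of $X$ at level $b$ is within $Cr^{-2}+2br^{-1/2}$ of a tame vector. Let $r\to\infty$, and then $b\to\infty$ using the claim. This shows that $X$ is tame and completes the induction.

### C.6 Proof of Theorem 3

All fields are tame, so (T1) gives convergence of the empirical laws, outputs and covariances. The hidden-layer tangent kernel is
$$\int\langle G(a),G(b)\rangle(\lceil s\rceil)\;\langle\phi(Y(a)),\phi(Y(b))\rangle(\lfloor s\rfloor)\,ds,$$
and it converges by dominated convergence. The input and output contributions are inner products of tame vectors.

Two sequences of networks with the same limiting profile can be interleaved into one such sequence. Their limits therefore agree. ∎
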